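# Worst-Case Hardness of High-Dimensional Superresolution in the Exact Recovery Regime

Claude

*Autonomous unpublished manuscript*

**Abstract**—Total variation minimization recovers a few well-separated spikes from Fourier samples if the frequencies have controlled moments and their kernel is close to an ideal low-pass kernel. We show that, unless NP = RP, this guarantee is not matched by any polynomial-time algorithm when the dimension is part of the input and the frequencies are worst-case among those meeting the conditions. Hardness holds for two equal spikes, noiseless data, bounded frequencies and any fixed degree of closeness to the ideal kernel. The hard instances have unique solutions and non-degenerate dual certificates with dimension-free constants. Hardness also holds for one spike with arbitrarily small constant noise.

## I. Superresolution and the Cost of Localization

Picture two point sources lying far apart on the torus $\Omega=(\mathbb R/\mathbb Z)^d$, and an instrument that reports some of their Fourier coefficients without error. Write $e(t)=\exp(2\pi \mathrm it)$. Given frequencies $\omega_1,\dots,\omega_m\in\mathbb Z^d$, the instrument maps a real measure $\mu$ to

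$$A\mu=\frac1{\sqrt m}\Big(\int_\Omega e(\langle\omega_j,x\rangle)\,d\mu(x)\Big)_{j=1}^m\in\mathbb C^m\cong\mathbb R^{2m}.$$

The sources are commonly estimated from data $b$ by solving one of the convex problems

$$\min_{A\mu=b}\|\mu\|_{\mathcal M},\tag{1}$$

$$\min_\mu\ \|\mu\|_{\mathcal M}+\frac\tau2\|A\mu-b\|^2.\tag{$\mathcal P$}$$

With $A^*q(x)=\langle q,A\delta_x\rangle$, the dual of $(\mathcal P)$ is

$$\max_{\|A^*q\|_\infty\le1}\ \langle q,b\rangle-\frac1{2\tau}\|q\|^2.\tag{$\mathcal D$}$$

Their solutions are related by $q^*=\tau(b-A\mu^*)$. These estimators are well understood for separated sources [4], [7], [18], [21]. The theory extends to large $d$, the relevant regime in compressive learning [12].

Flinth and Weiss [10] solve $(\mathcal P)$ by repeatedly refining a grid near the local maxima of the current certificate. Call an instance *regular* if $\mu^*$ is unique and finitely supported, and $|A^*q^*|$ reaches $1$ only on its support, with negative definite Hessian there. For regular instances they obtain a linear rate after $N$ initial iterations; see also [8]. However, $N$ is not estimated, the iteration count contains a factor $2^d$, and the rule asks for the maxima of a non-concave function. Later work replaces this maximization by branch and bound [9] or performs it less often [14]. This leaves a basic question: can some other refinement rule, or any algorithm at all, solve regular instances in time polynomial in $d$ and $m$?

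Polynomial algorithms exist if they may choose the frequencies [15]. Hardness results for finite-dimensional sparse regression [13], [17] concern instances on which $\ell^1$ minimization fails. Certain atomic norms are NP-hard to compute [11], but that result makes no promise of regularity. The closest work concerns learning with errors [3], [19] and periodic neurons [20]. It gives hardness for random frequencies under lattice assumptions, and it relies on noise. For Gaussian frequencies, noiseless cosine data can even be inverted by lattice reduction [20].

In this paper, we answer the question negatively under the sole assumption NP ≠ RP, and with no noise. Our hard operators recover *every* separated measure up to a prescribed constant sparsity. Thus the convex problem has the right solution and a well-conditioned certificate, and still cannot be solved efficiently. We know of no earlier NP-hardness result in this regime.

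## II. Main Results

Let $p\ge3$ be an integer. The *Fejér law* of order $p$ is the law of $U'-U$, where $U,U'$ are independent and uniform on $\{0,\dots,p-1\}^d$. Its characteristic function is the low-pass kernel

$$F(x)=\prod_{i=1}^d\kappa(x_i),\qquad \kappa(t)=\Big(\frac{\sin\pi pt}{p\sin\pi t}\Big)^2 .$$

We compare it with the kernel of $A$,

$$K(x)=\langle A\delta_x,A\delta_0\rangle=\frac1m\sum_j\cos2\pi\langle\omega_j,x\rangle .$$

We call $A$ *$\varepsilon$-faithful of order $p$* if $\|\omega_j\|_\infty<p$ for all $j$, $\|K-F\|_\infty\le\varepsilon$, and every unit vector $u$ satisfies

$$\frac1m\sum_j\langle\omega_j,u\rangle^2\ge\frac{p^2}8,\qquad\frac1m\sum_j\langle\omega_j,u\rangle^6\le2p^6.\tag{2}$$

Sufficiently many independent Fejér frequencies have these properties with high probability (Lemma III.3). Distances on $\Omega$ are Euclidean.

The first theorem shows that faithful operators lie in the exact recovery regime. It is a variant of results in [4], [7], [18], and we prove it to confirm that nothing depends on $d$. Put $\gamma=1/(64\pi)$.

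**Theorem II.1.** *For every $s\ge1$ and $\tau\ge4$ there is $\varepsilon_0=\varepsilon_0(s,\tau)>0$ with the following property. Let $A$ be $\varepsilon_0$-faithful of order $p$. Let $\mu_0=\sum_i\alpha_i\delta_{\xi_i}$ have at most $s$ spikes, at mutual distances at least $1/(p\sqrt{\varepsilon_0})$.*

1) *For $b=A\mu_0$, the only solution of (1) is $\mu_0$.*
2) *If $1/2\le|\alpha_i|\le1$ and $\|b-A\mu_0\|\le\varepsilon_0$, then $(\mathcal P)$ is regular. Its solution has one spike $\xi_i^*$ within $1/(4p)$ of each $\xi_i$, and no others. Moreover, $\nabla^2|A^*q^*|\preceq-p^2I$ within distance $\gamma/p$ of the $\xi_i^*$, and $|A^*q^*|\le1-\gamma^2/2$ elsewhere.*

*Proof.* Let $A$ be $\varepsilon$-faithful, with separation and noise as above for $\varepsilon$ in place of $\varepsilon_0$. We write $o(1)$ for quantities that tend to zero with $\varepsilon$, at a rate depending only on $s$ and $\tau$.

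*Kernel estimates.* For $|t|\le1/2$ we have $\kappa(t)\le(1+p^2t^2)^{-1}$. If $p^2t^2\ge1/3$, this follows from $|\sin\pi t|\ge2|t|$. Otherwise it follows from $\cos v\le1-v^2/2+v^4/24$ and the one-dimensional moments $\mathbb E\omega^2=(p^2-1)/6$ and $\mathbb E\omega^4\le3(\mathbb E\omega^2)^2$.

Pass to the coordinates $y=2\pi px$, and put $\psi(y)=A\delta_x$ and $y_i=2\pi p\xi_i$. Then

$$|K(y)|\le\varepsilon+\big(1+|y|^2/4\pi^2\big)^{-1}.\tag{3}$$

By (2) and Hölder's inequality, all derivatives of $\psi$ and $K$ of order at most three, in unit directions, are bounded by $2$. Also $\nabla K(0)=0$ and $S:=-\nabla^2K(0)\succeq I/8$. Finite differences with step $\varepsilon^{1/3}$ now show that $K$, $\nabla K$ and $\nabla^2K$ are $o(1)$ on $\{|y|\ge2\varepsilon^{-1/2}\}$. The $y_i$ are $2\pi\varepsilon^{-1/2}$-separated.

*A criterion for certificates.* Let $\theta_i=\operatorname{sign}\alpha_i$. Suppose that $y_i'=y_i+o(1)$, that $q=\sum_i\theta_i\psi(y_i')+o(1)$, and that $\eta=A^*q$ satisfies

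$$\eta(y_i')=\theta_i,\qquad\nabla\eta(y_i')=0.\tag{4}$$

Then $\eta=\sum_i\theta_iK(\cdot-y_i')+o(1)$ in $\mathcal C^2$. On the ball $|y-y_i'|\le1/32$ we get $\theta_i\eta>0$ and

$$\theta_i\nabla^2\eta\preceq-S+I/16+o(1)\preceq-I/32 .$$

Outside these balls, all terms of the sum but at most one are $o(1)$. So (3) gives

$$|\eta|\le(1+\gamma^2)^{-1}+o(1)\le1-\gamma^2/2.$$

In the variable $x$, these imply the stated bounds.

*Part 1.* The map $\Gamma:(a_i,h_i)_i\mapsto\sum_i\big(a_i\psi(y_i)+\partial_{h_i}\psi(y_i)\big)$ has a Gram matrix that is block diagonal with blocks $1$ and $S$, up to $o(1)$. The vector $\sum_i\theta_i\psi(y_i)$ satisfies (4) with $y_i'=y_i$ up to $o(1)$. A correction of norm $o(1)$ in the range of $\Gamma$ therefore makes (4) exact. The resulting certificate shows that $\mu_0$ is optimal and that every solution is supported on the $\xi_i$. The $\psi(y_i)$ are linearly independent, so the solution is unique.

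*Part 2.* Consider

$$G(a,y')=\sum_i\theta_ia_i+\frac\tau2\Big\|\sum_ia_i\psi(y_i')-b\Big\|^2$$

on the unit ball around the point $a_i=\alpha_i-\theta_i/\tau$, $y_i'=y_i$. Its third derivatives are bounded in terms of $s$ and $\tau$. Up to a constant and an error $o(1)$ in $\mathcal C^2$, it equals

$$\sum_i\Big(\theta_ia_i+\frac\tau2a_i^2-\tau a_i\alpha_iK(y_i'-y_i)\Big).$$

At the centre, this function has zero gradient and a block diagonal Hessian with blocks $\tau$ and $\tau a_i\alpha_iS\succeq I/16$. Hence $G$ is uniformly convex on a ball of fixed radius and has a critical point $(a,y')$ at distance $o(1)$ from the centre.

For $q=\tau(b-\sum_ia_i\psi(y_i'))$, criticality is exactly (4), and $q=\sum_i\theta_i\psi(y_i')+o(1)$. The criterion applies, so the corresponding measure solves $(\mathcal P)$. All solutions have the same residual, and uniqueness follows as before. $\square$

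### A. Hardness for Faithful Operators

From now on $d$ is part of the input. In Theorem II.2, the entries of $\sqrt m\,b$ have the form $\cos(2\pi c_j/p)$ or $e(c_j/p)$ and are specified exactly by integers $c_j$. An *efficient algorithm* is a randomized polynomial-time algorithm that succeeds with probability at least $2/3$ on every input satisfying the promise.

**Theorem II.2.** *Assume NP ≠ RP. Fix $\varepsilon\in(0,1/10]$ and a sufficiently large prime $p\ge p_0(\varepsilon)$. No efficient algorithm, given an $\varepsilon$-faithful operator $A$ of order $p$ and data $b$, distinguishes between*

- **(Two)** $b=\frac12A(\delta_\xi+\delta_{-\xi})$ *for some $\xi\in p^{-1}\mathbb Z^d$ with $\operatorname{dist}(\xi,-\xi)\ge1/3$;*
- **(None)** $\|A^*b\|_\infty\le\varepsilon$ *and* $\|b\|^2\ge1/3$.

*Under the promise (Two), no efficient algorithm finds a point at distance less than $1/(2p)$ from a spike. Both statements remain true with (Two) replaced by*

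- **(One)** $\|b-A\delta_\xi\|\le\varepsilon$ *for some $\xi\in p^{-1}\mathbb Z^d$.*

The proof is given in Section III. The theorem has the following consequence for the optimization problem.

**Corollary II.3.** *Assume NP ≠ RP. Fix $s\ge2$ and $C\ge1$, and let $\tau=7C$. For every sufficiently large prime $p$, no efficient algorithm finds a finitely supported measure whose value in $(\mathcal P)$ is at most $C$ times the optimum. This holds even for noiseless two-spike instances satisfying all hypotheses of Theorem II.1 for these $s$, $\tau$ and $p$.*

*Proof.* Take $\varepsilon=\min(\varepsilon_0,1/\tau,1/10)$ and $p\ge\max(p_0(\varepsilon),3/\sqrt{\varepsilon_0})$. In case (Two), Theorem II.1 applies and the optimum is at most $1$. In case (None), $q=\tau b$ is feasible for $(\mathcal D)$, so every measure has value at least $\tau\|b\|^2/2\ge7C/6$. Running the algorithm with a time limit and evaluating its output would distinguish the two cases. $\square$

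In particular, unless NP = RP, no refinement rule makes iterative discretization reach even constant relative accuracy on all regular instances in polynomial total time.

**Remark 1.** *Theorem II.2 cannot be extended to one noiseless spike in $p^{-1}\mathbb Z^d$. There the phases of $b$ give a linear system for $p\xi$ modulo $p$, which Gaussian elimination solves.*

**Remark 2.** *The theorem concerns growing dimension, fixed $\varepsilon$ and worst-case faithful frequencies. It asserts nothing for fixed $d$, or for noiseless data with independent Fejér frequencies.*

### B. Random Frequencies

With noise and a lattice assumption, regular instances are also hard for independent frequencies. This complement is essentially a translation of Regev's theorem [19], in the spirit of [3], [20].

**Proposition II.4.** *Fix $C\ge1$ and $\tau\ge4$. Let $\alpha=d^{-C}$, and let the prime $p>2\sqrt d/\alpha$ and $m\ge d^9$ be polynomially bounded in $d$. Draw independent Fejér frequencies, and for $\xi\in p^{-1}\mathbb Z^d$ put*

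$$b_j=m^{-1/2}e(\langle\omega_j,\xi\rangle+g_j),$$

*with independent $g_j\sim\mathcal N(0,\alpha^2/2\pi)$. With probability tending to one as $d\to\infty$, $(\mathcal P)$ is regular and its solution is one spike within $1/(4p)$ of $\xi$.*

*If a polynomial-time algorithm locates every such $\xi$ with error less than $1/(2p)$, with probability at least $2/3$, then worst-case GapSVP in dimension $d$ with factor $\tilde O(d^{C+1})$ can be solved in quantum polynomial time.*

## III. Implementation of the Reduction

We use the theorem of Valiant and Vazirani [22]: if an efficient algorithm distinguishes 3-CNF formulas with exactly one satisfying assignment from unsatisfiable ones, then NP = RP.

The spike will encode the low-degree moments of the satisfying assignment. A frequency will encode a function $\sigma$ of the assignment with values $\pm1$, multiplied by a scalar $c$. Since the cosine is even, the measurement is $\cos(2\pi c/p)$ whichever value $\sigma$ takes. We can thus write down exact data without knowing the spike. The main work is to choose $\sigma$ so that the operator is faithful.

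Several ingredients come from earlier work. Encoding moments through indicators of linear forms is in the spirit of [1]. Low-rank solutions of linearized systems appear in [16], and random signs on cells are a long code [2]. Case (One) resembles decoding a linear code well inside the unique decoding radius; hardness beyond that radius was shown in [6].

### A. From Formulas to Linear Functionals

Fix an integer $T\ge2$, put $t=4T^2$, let $p\ge t^2$ be prime, and put $k=(t+1)(p-1)$. These are constants.

Consider a formula in variables $z\in\{0,1\}^n$ with at most one satisfying assignment. Let $P_i$ be the space of functions $\{0,1\}^n\to\mathbb F_p$ spanned by the monomials $z^I$ with $|I|\le i$. For each clause, the indicator $g$ of its violation lies in $P_3$. Define

$$V=\{L\in P_k^*:\ L(gh)=0\text{ for all clause indicators }g\text{ and all }h\in P_{k-3}\}.$$

A basis of $V$ can be computed in polynomial time. If the formula has a solution $z^*$, let $L_*\in V$ be evaluation at $z^*$. Otherwise let $L_*=0$. Write $\rho_i(L)$ for the rank of the form $(f,h)\mapsto L(fh)$ on $P_i$.

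**Lemma III.1.** *If $L\in V$ and $\rho_{2T}(L)<T$, then $L-L(1)L_*$ vanishes on $P_{T+1}$.*

*Proof.* We use the flat extension argument of [5]. The ranks are non-decreasing, so $\rho_i=\rho_{i+1}$ for some $T\le i<2T$. Let $E$ be the quotient of $P_{i+1}$ by the kernel of the form. The induced form on $E$ is non-degenerate. The classes of $P_i$ span $E$, because their span has dimension at least $\rho_i=\dim E$.

Define $X_l[f]=[z_lf]$ for $f\in P_i$. This is well defined: if $[f]=0$, then $L(z_lfh)=0$ for all $h\in P_i$, so $[z_lf]=0$. The $X_l$ are self-adjoint, and for $f,h\in P_i$,

$$\langle X_lX_{l'}[f],[h]\rangle=L(z_lz_{l'}fh).$$

Hence they are commuting idempotents, and $E$ is the direct sum of joint eigenspaces $E_z$ with $z\in\{0,1\}^n$.

By induction on the degree, $h(X)[1]=[h]$ for $h\in P_{i+1}$. Every clause indicator has $[g]=0$. The component of $[1]$ in $E_z$ therefore vanishes unless $z$ satisfies the formula. Thus $[h]=L_*(h)[1]$, and

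$$L(h)=\langle[h],[1]\rangle=L(1)L_*(h).\qquad\square$$

### B. A Random Partition

Draw $u\in\mathbb F_p^n$ and matrices $M_a\in\mathbb F_p^{t\times n}$, one for each $a\in\mathbb F_p$, uniformly and independently. Partition the cube into the *cells*

$$\{z:\ \langle u,z\rangle=a,\ M_az=w\},\qquad a\in\mathbb F_p,\ w\in\mathbb F_p^t.$$

The cells with a given $a$ form a *branch*. The indicator of a cell is a product of $t+1$ factors $1-\ell(z)^{p-1}$ with $\ell$ affine, so it lies in $P_k$. Its image under $L$ is the *charge* of the cell. A cell is *charged* if its charge is non-zero.

The functional $L_*$ charges at most one cell. The central lemma says that every element of $V$ other than its multiples charges many.

**Lemma III.2.** *If $p$ is sufficiently large in terms of $T$, then every $L\in V\setminus\mathbb F_pL_*$ charges at least $T$ cells with probability at least $1-1/T$.*

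*Proof.* We use two facts about a non-zero polynomial of degree $j$ over $\mathbb F_p$, evaluated at a uniform point. It vanishes with probability at most $j/p$ (Schwartz–Zippel). If it is multilinear, it is non-zero with probability at least $(1-1/p)^j$. For the latter, fix the variables outside a top-degree monomial and use induction.

For $h\in P_{t(p-1)}$ put $L_a(h)=L(1_{\langle u,z\rangle=a}\,h)$.

*Case 1: $\rho_{2T}(L)\ge T$.* Condition on $u$. Since $L=\sum_aL_a$ on $P_{4T}$, there are integers $0\le n_a\le\rho_{2T}(L_a)$ with $\sum_an_a=T$.

For $n_a\ge1$, choose a non-zero minor of size $n_a$ of the form $L_a(fh)$ in the monomial basis of $P_{2T}$. Its monomials involve at most $4Tn_a\le t$ variables. Regard them as monomials $f_i,h_l$ in $t$ variables, and consider

$$D(M)=\det\Big(L_a\big(f_i(Mz)\,h_l(Mz)\big)\Big)_{i,l\le n_a}.$$

This polynomial has degree at most $4Tn_a$ and is non-zero at a coordinate projection. At $M=M_a$, the matrix is the sum over $w$ of the matrices $(f_i(w)h_l(w))_{i,l}$, each of rank at most one, weighted by the charges. So $D(M_a)\ne0$ forces at least $n_a$ charged cells in branch $a$. The total failure probability is at most $\sum_a4Tn_a/p=t/p\le1/T$.

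*Case 2: $\rho_{2T}(L)<T$.* Put $L'=L-L(1)L_*\ne0$. The charges of $L$ and $L'$ differ in at most one cell, so it suffices to find $T+1$ cells charged by $L'$.

Let $z^I$ be a monomial of least degree $\nu$ with $L'(z^I)\ne0$. By Lemma III.1, $\nu\ge T+2$. Take $J\subseteq I$ of size $j<p$ with $\nu-j\le t(p-1)$. Minimality of $\nu$ and the relations $z_l^2=z_l$ give $L'(\langle u,z\rangle^iz^{I\setminus J})=0$ for $i<j$, and

$$\phi_J(u):=L'\big(\langle u,z\rangle^jz^{I\setminus J}\big)=j!\sum_{\substack{|J'|=j\\J'\cap(I\setminus J)=\emptyset}}L'\big(z^{J'\cup(I\setminus J)}\big)\,u^{J'}.\tag{5}$$

This multilinear polynomial does not involve the coordinates in $I\setminus J$, and its coefficient of $u^J$ is non-zero.

Suppose $\phi_J(u)\ne0$. Then the numbers $\lambda_a=L_a'(z^{I\setminus J})$ are not all zero and satisfy $\sum_a\lambda_aa^i=0$ for $0\le i<j$. By the Vandermonde determinant, at least $j+1$ of them are non-zero.

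*Case 2a: $\nu\le\sqrt p$.* Take $J=I$. With probability at least $1-p^{-1/2}$, at least $\nu+1$ branches have $L'_a(1)\ne0$. Each of them contains a charged cell.

*Case 2b: $\nu>\sqrt p$.* Take $j=\min(p-1,\lfloor\nu/t\rfloor)$. Then $\nu-j\le t(p-1)$: this is clear if $\nu\le t(p-1)$, and otherwise $j=p-1$ and $\nu\le k$.

Choose $t$ disjoint sets $J\subseteq I$ of size $j$, and condition on the coordinates of $u$ outside $I$. By (5), the values $\phi_J(u)$ are then independent, and each is non-zero with probability at least $(1-1/p)^{p-1}\ge1/3$. So, except with probability $(2/3)^t\le1/(2T)$, at least $j+1\ge\sqrt p/t$ of the functionals $L'_a$ are non-zero.

Fix such a $u$ and such a branch $a$. Let $\nu'\le t(p-1)$ be the least degree of a monomial on which $L_a'$ is non-zero. Write $\nu'=j_1+\dots+j_t$ with $0\le j_i<p$. Expanding as in (5),

$$L_a'\Big(\prod_i(Mz)_i^{j_i}\Big)=\Big(\prod_ij_i!\Big)\sum_{J_1,\dots,J_t}L'_a\big(z^{J_1\cup\dots\cup J_t}\big)\prod_i\prod_{l\in J_i}M_{il},$$

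where the $J_i$ run over disjoint sets of sizes $j_i$. This is a non-zero multilinear polynomial of degree $\nu'$ in the entries of $M$. At $M=M_a$ it is a linear combination of the charges in branch $a$. That branch therefore contains a charged cell with probability at least $(1-1/p)^{\nu'}\ge3^{-t}$.

Each branch has its own matrix $M_a$, so these are at least $\sqrt p/t$ independent trials. For large $p$, fewer than $T+1$ of them succeed with probability at most $1/(2T)$. $\square$

Now define a random function $\sigma\in P_k$ by giving the cells independent values:

- For (Two), each value is a uniform sign.
- For (One), each value is uniform in $\mathbb F_p$ with probability $T^{-1/2}$, and equals $1$ otherwise.

In both cases,

$$\Pr\big(L(\sigma)=\lambda\big)\le\delta:=\frac1T+\frac1p+\frac1{\sqrt T}\qquad\text{for all }L\in V\setminus\mathbb F_pL_*,\ \lambda\in\mathbb F_p.\tag{6}$$

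Indeed, by Lemma III.2 we may condition on a partition with $T$ non-zero charges $\lambda_1,\dots,\lambda_T$, at a cost of $1/T$. For signs, Fourier inversion and Hölder's inequality bound the probability by

$$\frac1p\sum_{c\in\mathbb F_p}\prod_{i=1}^T\Big|\cos\frac{2\pi c\lambda_i}p\Big|\le\frac1p\sum_{c\in\mathbb F_p}\Big|\cos\frac{\pi c}p\Big|^T\le\frac1p+\int_{\mathbb R}\exp\Big(-\frac{T\pi^2v^2}2\Big)dv\le\frac1p+\frac1{\sqrt T}.$$

In the other case, $L(\sigma)$ is uniform as soon as one charged cell receives a uniform value. This fails with probability at most $(1-T^{-1/2})^T\le T^{-1/2}$.

### C. Drawing the Frequencies

**Lemma III.3.** *Fix $\varepsilon>0$, and let $d\to\infty$ with $\log p\le d$ and $m\ge d^9$. Let $(\omega_j,\beta_j)$ be i.i.d. with $\|\omega_j\|_\infty<p$ and $|\beta_j|\le1$, and let $b=m^{-1/2}(\beta_j)_j$. Suppose that $\omega_j$ has the moments of the Fejér law up to order six. With probability tending to one, (2) holds, and $K$, $A^*b$ and $\|b\|^2$ are uniformly within $\varepsilon/2$ of their expectations.*

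*Proof.* Both functions and their expectations are $2\pi p\sqrt d$-Lipschitz. Hoeffding's inequality on a net of $\exp(O(d^2))$ points controls them, and it also controls $\|b\|^2$.

The empirical mean of each of the $O(d^6)$ monomials of degree two or six in $\omega/p$ is within $d^{-4}$ of its expectation, except with probability $2\exp(-d/2)$. Unit vectors satisfy $\|u\|_1^6\le d^3$, so the directional moments of $\omega/p$ are within $1/d$ of their Fejér values.

The second Fejér moment is at least $4/27>1/8$. The sixth is at most $15/8<2$ by Khintchine's inequality, since each coordinate of $\omega/p$ is a sum of two independent symmetric variables bounded by $1/2$. $\square$

*Proof of Theorem II.2.* Choose a perfect square $T$, and then $p_0$, so that $8T^{-1/2}\le\varepsilon^2$ and, for all primes $p\ge p_0$, Lemma III.2 applies and $\delta\le\varepsilon/2$. Bounded $n$ can be handled by brute force, so we let $n\to\infty$.

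*Step 1: a random linear form.* Put $d=2\dim P_k$ and $W=V\oplus\mathbb F_p^{d-\dim V}$. Independently draw $\sigma$ as above, a uniform $c\in\mathbb F_p$ and a uniform vector $r'$. Define a linear form on $W$ by

$$r(L,v')=c\,L(\sigma)+\langle r',v'\rangle .$$

Averaging over $c$ and $r'$ gives, for $v=(L,v')$ and $\lambda\in\mathbb F_p$,

$$\Lambda_\lambda(v):=\mathbb E\,e\Big(\frac{r(v)-\lambda c}p\Big)=1_{v'=0}\,\Pr\big(L(\sigma)=\lambda\big).\tag{7}$$

We have $0\le\Lambda_0(v)\le\delta$ for every $v\ne0$. For non-zero multiples of $L_*$, this holds because $\Pr(\sigma(z^*)=0)\le T^{-1/2}$. For all other $v$ it follows from (6) and (7). If the formula is unsatisfiable, then also $0\le\Lambda_{\pm1}(v)\le\delta$ for every $v$, including $v=0$.

*Step 2: coordinates.* Identify $W$ with $\mathbb F_p^d$ through a uniformly random basis, and $r$ with its coefficient vector. A fixed non-zero coordinate vector lies in $V$ with probability at most $p^{-d/2}$. With probability tending to one, $V$ therefore contains none of the at most $(pd)^6$ non-zero vectors supported on six or fewer coordinates. By (7), any six coordinates of $r$ are then independent and uniform.

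If $L_*\ne0$, its coordinate vector is uniform among non-zero vectors. Put $\xi=L_*/p\in\Omega$. With probability tending to one, some coordinate of $2L_*$ equals $(p-1)/2$, which gives $\operatorname{dist}(\xi,-\xi)\ge1/3$. We condition on a basis with these properties.

*Step 3: lifting to integers.* Draw $U$ uniformly from $\{0,\dots,p-1\}^d$. Let $U'$ be the element of that set with $U'\equiv U+r\pmod p$, and put $\omega=U'-U$. Given $r$, this is the Fejér law conditioned on $\omega\equiv r$. Hence $\omega$ has the Fejér moments up to order six. Orthogonality of characters gives

$$\mathbb E\big[e(\langle\omega,x\rangle)\mid r\big]=\sum_{v\in\mathbb F_p^d}F(x-v/p)\,e(r(v)/p).$$

For $r=0$ we have $\omega=0$, so $\sum_vF(x-v/p)=1$. Averaging over $(r,c)$,

$$\mathbb E\,e\big(\langle\omega,x\rangle-\lambda c/p\big)=\sum_v\Lambda_\lambda(v)\,F(x-v/p).\tag{8}$$

Since $F\ge0$, the right-hand side is a convex combination of the $\Lambda_\lambda(v)$. This carries the bounds of Step 1 from the finite grid to the whole torus.

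*Step 4: the instance.* Draw $m=d^9$ independent copies $(\omega_j,c_j)$, each with a fresh partition and a fresh $\sigma_j$. Set

$$b_j=m^{-1/2}\cos(2\pi c_j/p)\ \text{ for (Two)},\qquad b_j=m^{-1/2}e(c_j/p)\ \text{ for (One)}.$$

This takes polynomial time and does not use $z^*$. The following statements hold with probability tending to one.

By (8) with $\lambda=0$, we have $0\le\mathbb EK-F\le\delta$. So $A$ is $\varepsilon$-faithful by Lemma III.3.

If the formula is unsatisfiable, (8) with $\lambda=\pm1$ gives $0\le\mathbb EA^*b\le\delta$. Moreover $\mathbb E\|b\|^2\ge1/2$. Lemma III.3 yields (None).

If the formula has the solution $z^*$, then

$$\langle\omega_j,\xi\rangle\equiv c_j\,\sigma_j(z^*)/p\pmod1 .$$

For signs, this gives $b=\frac12A(\delta_\xi+\delta_{-\xi})$ exactly, which is (Two). In the other construction, $\sigma_j(z^*)\ne1$ for a fraction at most $2T^{-1/2}$ of the indices. Hence $\|b-A\delta_\xi\|^2\le8T^{-1/2}\le\varepsilon^2$, which is (One).

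An efficient distinguisher would therefore decide the Valiant–Vazirani promise problem with probability at least $2/3-o(1)$. Repetition and majority vote give NP = RP.

*Step 5: localization.* Suppose an efficient algorithm finds a point at distance less than $1/(2p)$ from a spike. Run it with a time limit, round its output to $p^{-1}\mathbb Z^d$, and evaluate $A^*b$ there. On success, rounding returns a spike. The value is then $(1+K(2\xi))/2\ge(1-\varepsilon)/2$ in case (Two), and at least $1-\varepsilon$ in case (One). In case (None) it is always at most $\varepsilon$. Comparing with $1/4$ distinguishes the cases. $\square$

*Proof of Proposition II.4.* Lemma III.3 shows that $A$ is $\varepsilon_0(1,\tau)$-faithful with probability tending to one. Also $\mathbb E\|b-A\delta_\xi\|^2\le2\pi\alpha^2\to0$. Theorem II.1 gives the first claim.

Regev [19] proves the following for $\alpha p>2\sqrt d$. Suppose every $v\in\mathbb F_p^d$ can be recovered efficiently from polynomially many samples $(r_j,\langle r_j,v\rangle/p+g_j\bmod1)$ with $r_j$ uniform. Then GapSVP with factor $\tilde O(d/\alpha)$ can be solved in quantum polynomial time.

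Lifting the $r_j$ as in Step 3 produces independent Fejér frequencies and our data, with $\xi=v/p$. Rounding the output of the assumed algorithm recovers $v$, and a majority vote over fresh samples makes the error probability exponentially small. $\square$

## References

[1] P. Austrin and S. Khot. A simple deterministic reduction for the gap minimum distance of code problem. *IEEE Trans. Inf. Theory*, 60(10), 2014.

[2] M. Bellare, O. Goldreich, and M. Sudan. Free bits, PCPs, and nonapproximability—towards tight results. *SIAM J. Comput.*, 27(3), 1998.

[3] J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. *STOC*, 2021.

[4] E. J. Candès and C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.*, 67(6), 2014.

[5] R. Curto and L. Fialkow. Solution of the truncated complex moment problem for flat data. *Mem. Amer. Math. Soc.*, 119, 1996.

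[6] I. Dumer, D. Micciancio, and M. Sudan. Hardness of approximating the minimum distance of a linear code. *IEEE Trans. Inf. Theory*, 49(1), 2003.

[7] V. Duval and G. Peyré. Exact support recovery for sparse spikes deconvolution. *Found. Comput. Math.*, 15(5), 2015.

[8] A. Flinth, F. de Gournay, and P. Weiss. On the linear convergence rates of exchange and continuous methods for total variation minimization. arXiv:1906.09919, 2019.

[9] A. Flinth, F. de Gournay, and P. Weiss. Grid is good: Adaptive refinement algorithms for off-the-grid total variation minimization. arXiv:2301.07555, 2023.

[10] A. Flinth and P. Weiss. Iterative discretization of optimization problems related to superresolution. *SampTA*, 2019.

[11] S. Friedland and L.-H. Lim. Nuclear norm of higher-order tensors. *Math. Comp.*, 87, 2018.

[12] R. Gribonval, G. Blanchard, N. Keriven, and Y. Traonmilin. Compressive statistical learning with random feature moments. *Math. Stat. Learn.*, 3, 2021.

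[13] A. Gupte, N. Vafa, and V. Vaikuntanathan. Sparse linear regression and lattice problems. arXiv:2402.14645, 2024.

[14] A. Hnatiuk and D. Walter. Lazifying point insertion algorithms in spaces of measures. arXiv:2508.03459, 2025.

[15] Q. Huang and S. Kakade. Super-resolution off the grid. arXiv:1509.07943, 2015.

[16] S. Khot and R. Saket. Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. *FOCS*, 2014.

[17] B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM J. Comput.*, 24(2), 1995.

[18] C. Poon, N. Keriven, and G. Peyré. Support localization and the Fisher metric for off-the-grid sparse regularization. arXiv:1810.03340, 2018.

[19] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 56(6), 2009.

[20] M. J. Song, I. Zadik, and J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.

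[21] G. Tang, B. N. Bhaskar, P. Shah, and B. Recht. Compressed sensing off the grid. *IEEE Trans. Inf. Theory*, 59(11), 2013.

[22] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 47, 1986.
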